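# Trimming on Private Information: Outcome-Contingent Bonuses and the Limit of Instrumental Variable Bounds under Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how far instruments can narrow the bounds on the marginal treatment effect (MTE) for individuals whose outcome is observed both with and without treatment. We study a generalized Roy model with quasi-linear expected utility and rational expectations. Without further assumptions linking the two treatment states, no experiment improves on the bounds obtained by trimming conditional on everything individuals know when they choose treatment. Our main result is that this limit is attained by an upfront subsidy combined with a rich family of small bonuses that depend on the realized outcome. The result requires that beliefs about observed outcomes have no atoms and that the subsidy can be lowered until take-up vanishes. It applies to the individuals whom the subsidy can induce into treatment. The bonuses are not excluded instruments: they may change sample selection freely and outcomes locally. They nevertheless identify the joint distribution of beliefs and each potential outcome. Finally, suppose that selection is monotone, outcomes lie in the unit interval and do not respond to bonuses, and belief densities are at most $L\ge2$. Then bonuses on $K\ge L$ equal brackets leave a worst-case distance to the limit of exact order $\sqrt{L/K}$, for a given share of always-observed individuals.

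## 1 Introduction

Program evaluations often face two selection problems at once. Individuals choose whether to be treated, and the treatment affects whether their outcome exists. A trainee has a wage only if she works, and an enrollee in a health plan has medical bills only if she seeks care. Bartalotti, Kédagni and Possebom (2021, henceforth BKP) combine the MTE framework of Heckman and Vytlacil (2005) with the trimming bounds of Horowitz and Manski (1995), Imai (2008) and Lee (2009). They obtain sharp bounds on the MTE for the always-observed subpopulation ($MTE^{OO}$). Their insight is that an instrument allows trimming conditional on an unobserved variable, the resistance to treatment.

That variable is one number, and individuals know much more. A worker has a view about whether she would find a job without training and about what she would earn with it. A researcher who could condition on those views would trim less. This paper determines how much of that information instruments can recover, and how tight the resulting bounds are.

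We first describe the limit. Under rational expectations, and without further assumptions linking the two treatment states, no experiment improves on trimming conditional on each individual's beliefs. We call the resulting bounds the *information bounds*.

Our main result is that posted payments attain this limit. The researcher varies an upfront subsidy and offers small bonuses, such as in-work credits, that are paid when the outcome falls in a given range. A bonus draws most strongly on those who expect to receive it, so take-up is informative about beliefs. The difficulty is moral hazard. A bonus for working also makes people work. It therefore violates the exclusion restriction, and its value is an unknown, individual-specific, nonlinear function of its size. This nonlinearity is confounded with dispersion in beliefs, and the confounding can survive even when bonuses of every size are offered.

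We remove it by offering several small bonuses on separated outcome ranges. If moving the outcome far is costly, nobody is ever tempted by two of them at once, so their values add exactly. Mixed differences of take-up then identify products of the probabilities that individuals assign to separated ranges. If beliefs have no atoms, these products determine the whole distribution of beliefs. The argument needs quasi-linear utility and a subsidy that can be lowered until take-up vanishes. Rational expectations are needed only for sharpness, and they become testable.

The result covers the entire joint distribution of potential outcomes and selection indicators among those whom the subsidy reaches. For the $MTE^{OO}$ we give explicit bounds with and without monotone selection. Under monotone selection, the parameter is point-identified exactly when nobody is unsure whether she is always observed or observed only when treated. Two extensions, both for monotone selection and bounded outcomes, use less variation. One gives matching upper and lower bounds on the loss from using $K$ brackets. The other uses only first derivatives and local variation in the subsidy.

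The closest earlier work is Gautier and Hoderlein (2015). They identify potential outcome distributions conditional on a finite vector of first-stage random coefficients and use them to tighten bounds on the joint distribution. Their instruments are excluded from the outcomes and enter choice through an index with common functional forms. Our bonuses satisfy neither condition. Lu (2016) shows that random choice among state-contingent payoffs identifies the distribution of beliefs when payoffs cannot affect the state. Our identification result extends this idea to payments that change the outcome on which they are paid.

Three other literatures are related. Semenova (2025), Ji, Lei and Spector (2023) and Semenova, Khandamiryan and Korobka (2026) tighten trimming bounds with observed covariates. Our formulas are theirs with latent beliefs as the covariate. Carneiro, Hansen and Heckman (2003) and Cunha, Heckman and Navarro (2005) recover information sets through factor models, while Manski (2004) reviews direct elicitation. We need neither. Karlan and Zinman (2009), Chassang, Padró i Miquel and Snowberg (2012) and Herbst (2026) design experiments that separate selection from behavioral responses. In our design, the terms offered are the terms paid, and only choices and outcomes are recorded.

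Section 2 presents the model and assumptions, and Section 3 the identification results. Section 4 gives a numerical illustration, Section 5 the extensions, and Section 6 concludes. Proofs are in the appendix.

## 2 Analytical Framework

The instruments are a subsidy $Z\in\mathbb R$, paid for taking the treatment, and a pair $H=(H_0,H_1)$ of bounded, nonnegative bonus schedules. An individual who chooses treatment status $D=d$ and enters the sample with outcome $y$ receives $H_d(y)$. She receives no bonus if she stays out of the sample, an event denoted by $\varnothing$. Let $\mathcal W=\mathbb R\cup\{\varnothing\}$.

After choosing $d$, she learns her type $\tau_d=(Y_d^*,R_d,\gamma_d)$. Under schedule $h$, staying out yields zero, and entering with outcome $y$ yields
$$R_d-\gamma_d(y)+h(y).$$
The adjustment cost $\gamma_d\ge0$ vanishes only at $Y_d^*$. She takes the best option and enters when indifferent. Let $W_d(h)\in\mathcal W$ be her choice, and let $G_d(h)$ be her maximized payoff minus its value under $h=0$. Without bonuses, the selection indicator is $S_d=\mathbb 1\{R_d\ge0\}$. We write $W_d=W_d(0)$, which equals $Y_d^*$ if $S_d=1$ and $\varnothing$ otherwise.

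Before choosing treatment, she has information $I$. It determines a reservation subsidy $C$ and subjective distributions $Q_0,Q_1$ for $\tau_0,\tau_1$. Her choice is
$$D=\mathbb 1\{T(H)\le Z\},\qquad T(h_0,h_1)=C+\int G_0(h_0)\,dQ_0-\int G_1(h_1)\,dQ_1. \tag{2.1}$$
The variable $C$ absorbs all costs and expected benefits other than the subsidy and the bonuses. The researcher observes $(Z,H,D,W)$, where $W=W_D(H_D)$. Throughout, $I$ and the types take values in standard Borel spaces, and optimal choices exist and are measurable. A *structure* is a joint distribution of $(I,\tau_0,\tau_1)$ together with these maps.

The individual's beliefs about observed outcomes are summarized by the random measures
$$M_d(A)=Q_d(Y_d^*\in A,\ S_d=1),\qquad A\subseteq\mathbb R.$$
Their total masses $B_d=M_d(\mathbb R)$ are her subjective probabilities of being observed. We write $M_d(f)=\int f\,dM_d$. The probability measure $\bar M_d$ on $\mathcal W$ extends $M_d$ by placing mass $1-B_d$ on $\varnothing$.

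**Assumption 1 (Random Assignment).** $(Z,H)$ is independent of $(I,\tau_0,\tau_1)$.

**Assumption 2 (Regularity).** $C$ has a continuous distribution function $F$, and $\mathbb E[S_d|Y_d^*|]<\infty$ for $d=0,1$.

**Assumption 3 (Local Outcome Response).** There is a nonrandom, nondecreasing function $\kappa:(0,\infty)\to(0,\infty]$ such that every type satisfies $\gamma_d(y)\ge\kappa(|y-Y_d^*|)$ for $y\neq Y_d^*$.

**Assumption 4 (Residual Uncertainty).** Almost surely, $M_0$ and $M_1$ have no atoms.

Call a schedule *rational* if it is nonnegative, continuous, compactly supported and piecewise linear, with finitely many kinks, all having rational coordinates.

**Assumption 5 (Support of the Instruments).** There are $\varepsilon_0>0$ and $\bar z\le\infty$ such that every pair of rational schedules of height at most $\varepsilon_0$ has positive probability. Given each such pair, $Z$ has a density that is positive on $(-\infty,\bar z)$.

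Let $V=F(C)$, which is uniform. When $H=0$, equation (2.1) becomes $D=\mathbb 1\{V\le F(Z)\}$ almost surely, and the model is that of BKP. Write $\mathbb E_p$ for expectation given $V=p$, and let $\pi_d(p)=\mathbb E_p[S_d]$. The target parameter refers to the situation without bonuses:
$$MTE^{OO}(p)=\mathbb E[Y_1^*-Y_0^*\mid V=p,\ S_0=S_1=1].$$
The subsidy reaches the individuals with $V<\bar p$, where $\bar p=F(\bar z)$. Statements about $p$ hold almost everywhere.

Assumption 3 does not restrict how sample selection responds to bonuses. It says only that small bonuses cannot induce large changes in the outcome of someone who enters, and $\kappa$ need not be known. It holds if outcomes cannot be changed ($\kappa=\infty$), or if adjustment costs are at least quadratic with a common coefficient.

Assumption 4 rules out positive subjective probability on any exact wage. It allows individuals to know with certainty whether they will work.

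Assumption 5 is the demanding condition on the data, and Section 5 relaxes it. Its support requirement is one-sided. If take-up is zero at some subsidy under all these schedules, lower subsidies add no information and need not be offered.

Two further assumptions are invoked only where stated.

**Assumption 6 (Rational Expectations).** $Q_d$ is the conditional distribution of $\tau_d$ given $I$, for $d=0,1$.

**Assumption 7 (Monotone Sample Selection).** $S_1\ge S_0$.

## 3 Identification Results

Subsection 3.1 describes what no instrument can reveal. Subsection 3.2 identifies the distribution of beliefs. Subsection 3.3 combines the two and derives the bounds.

### 3.1 A Limit on All Instruments

Let $X=(V,M_0,M_1)$. Let $\Theta^*$ be the set of distributions of $(V,\tilde W_0,\tilde W_1)$ obtained as follows. Draw $X$ from its true distribution. Then draw $(\tilde W_0,\tilde W_1)$ from any coupling of $\bar M_0$ and $\bar M_1$ that depends measurably on $X$.

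An *experiment* consists of an instrument $U$ independent of $(I,\tau_0,\tau_1)$, a treatment $D$ that is a measurable function of $(U,I)$, and a record that is a measurable function of $(U,I,D,\tau_D)$. This covers any number of instruments, forced assignment, incentives offered after treatment, belief surveys, and all covariates known to the individual.

**Proposition 1.** *Suppose Assumptions 2 and 6 hold. Every element of $\Theta^*$ is the distribution of $(V,W_0,W_1)$ in a structure that has the true distributions of $(I,\tau_0)$ and $(I,\tau_1)$. No experiment distinguishes this structure from the true one.*

Hence $\Theta^*$ can be narrowed only by assumptions that link the two treatment states, or by predictors of outcomes that the individual herself does not have.

### 3.2 Identifying the Joint Distribution of Beliefs and Potential Outcomes

To see the obstacle, offer the bonus $\varepsilon f$ in the untreated state, and let $a(\varepsilon)=\int G_0(\varepsilon f)\,dQ_0$ be its value. Varying the subsidy identifies $\mathbb E[\varphi(C+a(\varepsilon))]$ for test functions $\varphi$. In a smooth model, the second derivative of this expression at zero is
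$$\mathbb E[\varphi''(C)M_0(f)^2]+\mathbb E[\varphi'(C)a''(0)].$$
The first term measures dispersion in beliefs, and the second is moral hazard. Both are of the same order, so making the bonus small does not separate them.

With two bonuses on separated ranges, the mixed derivative has no moral hazard term. The same is true at every order. Moreover, an outcome range that is separated from all the bonuses neither gains nor loses individuals.

Formally, assign rational schedules $f_1,\dots,f_k$ to treatment states $d_1,\dots,d_k$, and assign a bounded Borel function $g$ on $\mathcal W$ to a state $d$. Suppose that either $g\equiv1$, or $g(\varnothing)=0$ and $g$ has compact support in $\mathbb R$. Call the collection *separated* if the functions assigned to the same state have disjoint supports, ignoring $g$ when $g\equiv1$.

**Lemma 1.** *Under Assumptions 1–3 and 5,*
$$\mathbb E\Big[\psi(C)\,g(W_d)\prod_{j=1}^kM_{d_j}(f_j)\Big] \tag{3.1}$$
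*is identified for every $k\ge0$, every separated collection, and every bounded Borel $\psi$ that vanishes outside $(-\infty,\bar z)$.*

These moments omit squares such as $M_0(f)^2$. However, a square is an integral over pairs of outcomes. When beliefs have no atoms, almost every pair consists of two distinct points, which lie in separated intervals. The omitted moments can therefore be recovered. That the moment measures of an atomless random measure ignore diagonals is a standard fact (see Kallenberg, 2017).

**Proposition 2.** *Under Assumptions 1–5, the joint distribution of $(V,M_0,M_1,W_d)$ on $\{V<\bar p\}$ is identified for $d=0,1$.*

**Remark 1.** Proposition 2 does not use rational expectations. It makes them testable, since they imply that $W_d$ has distribution $\bar M_d$ given $X$. If they hold, it identifies the distribution of the expected earnings gain $\mathbb E[S_1Y_1^*-S_0Y_0^*\mid I]$ on $\{V<\bar p\}$, with no restriction on the dimension of $I$.

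### 3.3 Sharp Bounds

The next proposition is the main result. It states that the bonuses reveal as much about the joint distribution of potential outcomes as any experiment can.

**Proposition 3.** *Maintain Assumptions 1–5, and suppose that the true structure satisfies Assumption 6. Whether or not the researcher imposes Assumption 6, the identified set for the distribution of $(V,W_0,W_1)$ on $\{V<\bar p\}$ is exactly the restriction of $\Theta^*$ to that event.*

*Suppose the researcher also imposes a true restriction on the distribution of $(W_0,W_1)$ given $V=p$, separately at each $p$. Then the identified set consists of those elements that satisfy the restriction.*

The second statement covers both the monotonicity and the stochastic dominance assumptions of BKP.

To obtain formulas, let $\mu$ be a finite measure on $\mathbb R$ with a finite first moment and mass $b$, and let $\mu^{-1}(s)=\inf\{y:\mu((-\infty,y])\ge s\}$. For $t\in[0,b]$, define
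$$\ell(\mu,t)=\int_0^t\mu^{-1}(s)\,ds,\qquad u(\mu,t)=\int_{b-t}^b\mu^{-1}(s)\,ds.$$
These are the smallest and largest outcome totals of a subpopulation of mass $t$. Under monotone selection, the information bounds are
$$\underline\Delta(p)=\frac{\mathbb E_p[\ell(M_1,B_0)]-\mathbb E_p[S_0Y_0^*]}{\pi_0(p)},\qquad \overline\Delta(p)=\frac{\mathbb E_p[u(M_1,B_0)]-\mathbb E_p[S_0Y_0^*]}{\pi_0(p)}. \tag{3.2}$$
The bounds in Proposition 2 of BKP use $\ell(\mathbb E_p[M_1],\pi_0(p))$ and $u(\mathbb E_p[M_1],\pi_0(p))$ instead. They average beliefs and then trim, whereas (3.2) trims and then averages.

**Proposition 4.** *Suppose Assumptions 1–6 hold, and consider $p<\bar p$.*

*(i) Under Assumption 7 and $\pi_0>0$, we have $\underline\Delta(p)\le MTE^{OO}(p)\le\overline\Delta(p)$. The two bounds coincide if and only if $\mathbb P[0<B_0<B_1\mid V=p]=0$.*

*(ii) The bounds in (i) lie within those of BKP. Suppose $\pi_0(p)<\pi_1(p)$, and let $c(p)$ solve $\mathbb E_p[M_1((-\infty,c(p)])]=\pi_0(p)$. The lower bound is strictly higher than theirs unless $M_1((-\infty,c(p)])=B_0$ almost surely given $V=p$. A symmetric statement holds for the upper bound.*

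*(iii) Without Assumption 7, let $\mathcal T=[(B_0+B_1-1)_+,\ \min\{B_0,B_1\}]$, and suppose $\mathbb E_p[(B_0+B_1-1)_+]>0$. The lower and upper bounds on $MTE^{OO}(p)$ are the unique roots in $\theta$ of, respectively,*
$$\mathbb E_p\Big[\min_{t\in\mathcal T}\{\ell(M_1,t)-u(M_0,t)-\theta t\}\Big]\quad\text{and}\quad\mathbb E_p\Big[\max_{t\in\mathcal T}\{u(M_1,t)-\ell(M_0,t)-\theta t\}\Big].$$

*The bounds in (i) and (iii) are uniformly sharp: every measurable function between them is the $MTE^{OO}$ of an observationally equivalent structure. Under the same assumptions, no experiment narrows them.*

The form of (iii) is due to Semenova, Khandamiryan and Korobka (2026), who derive it for observed covariates. In (i), point identification holds, for example, if individuals know whether they would work without training. They need not know their wages or what training would do for them.

**Remark 2.** Under Assumptions 1–6, monotone selection on $\{V<\bar p\}$ is compatible with the data if and only if $B_0\le B_1$ almost surely on that event. This strengthens the implication $\pi_0(p)\le\pi_1(p)$ in BKP.

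**Remark 3.** If beliefs are mistaken, Proposition 2 still identifies the distribution of $W_d$ given $X$. Using it in place of $\bar M_d$ in (3.2) gives valid bounds under monotone selection, no wider than those of BKP. We do not claim that they are sharp.

**Remark 4.** Assumption 4 cannot be dropped. Appendix A.5 gives two structures, with a known untreated outcome, that produce the same data under every subsidy and every bonus schedule. In the first, the information bounds are a single point. In the second, the $MTE^{OO}$ takes a different value.

## 4 Numerical Illustration

Let $C,\xi_0,\xi_1,e_0,e_1$ and $Y_0^*$ be independent standard normal variables. Let $I=(C,\xi_0,\xi_1)$, with rational expectations. Outcomes cannot be changed, everyone is observed when treated, and
$$R_0=t(C)+\rho\,\xi_0+\sqrt{1-\rho^2}\,e_0,\qquad Y_1^*=m(C)+r\,\xi_1+\sqrt{1-r^2}\,e_1.$$
Here $\rho^2<1$ and $r^2<1$ are the shares of the variance, given $V$, that individuals foresee. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $t=t(C)$.

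For a normal distribution $\mu$ with standard deviation $\sigma$, we have $u(\mu,b)-\ell(\mu,b)=2\sigma\phi(\Phi^{-1}(b))$. The bounds of BKP therefore have width $2\phi(t)/\Phi(t)$, whatever individuals know. In contrast,
$$B_0=\Phi\Big(\frac{t+\rho\xi_0}{\sqrt{1-\rho^2}}\Big),\qquad \mathbb E_p[\phi(\Phi^{-1}(B_0))]=\sqrt{1-\rho^2}\,\phi(t),$$
where the second equality is the convolution formula for normal densities. Hence
$$\overline\Delta(p)-\underline\Delta(p)=\sqrt{(1-\rho^2)(1-r^2)}\;\frac{2\phi(t)}{\Phi(t)}.$$
If individuals foresee half of each variance, the width is halved. It tends to zero if either employment or the treated wage becomes predictable.

## 5 Extensions: Identification with Less Variation

### 5.1 Finitely Many Brackets

Actual schedules have finitely many brackets. Moral hazard within a bracket then remains confounded with beliefs. We measure the resulting loss when bonuses affect selection but not outcomes. The following condition replaces Assumptions 3–5.

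**Assumption 8 (Brackets).** (a) Every type has $Y_d^*\in[0,1]$ and $\gamma_d(y)=\infty$ for $y\ne Y_d^*$. (b) For a known $L$, almost surely $Q_d(Y_d^*\in A)\le L\cdot\mathrm{Leb}(A)$ for all Borel sets $A$. (c) The unit interval is partitioned into intervals $A_1,\dots,A_K$. The values of $H$ are the pairs of schedules equal to a nonnegative rational constant on each interval, and each has positive probability. Given $H$, $Z$ has a positive density on $\mathbb R$.

**Proposition 5.** *Maintain Assumptions 1, 2 and 6–8, with $K\ge L\ge2$ and $\pi_0>0$.*

*(i) If the brackets have equal length, every structure observationally equivalent to the true one satisfies*
$$\underline\Delta(p)-\frac{7}{\pi_0(p)}\sqrt{\frac LK}\ \le\ MTE^{OO}(p)\ \le\ \overline\Delta(p)+\frac{7}{\pi_0(p)}\sqrt{\frac LK},$$
*where $\underline\Delta$ and $\overline\Delta$ are the true information bounds.*

*(ii) For any choice of $K$ brackets, there is a true structure with $\pi_0\equiv1/2$ and an observationally equivalent structure in which, at every $p$,*
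$$MTE^{OO}(p)\le\underline\Delta(p)-\tfrac1{10}\sqrt{L/K}.$$

By Proposition 1, the identified set always contains the information bounds. Its worst-case excess is thus of exact order $\sqrt{L/K}$, and equal brackets are optimal up to a constant.

### 5.2 Local Variation in the Subsidy

First derivatives require no support condition beyond an interval. Define
$$\zeta(p)=\mathbb E_p[B_0S_1Y_1^*],\qquad v(p)=\mathbb E_p[B_0(1-B_0)].$$
The ratio $\zeta(p)/\pi_0(p)$ is the mean treated earnings of those whom a small flat bonus in the untreated state draws out of treatment. The quantity $v(p)$ is the mean squared error with which individuals forecast $S_0$.

**Proposition 6.** *Suppose Assumptions 1–4, 6 and 7 hold, with $0\le Y_1^*\le1$ and $\pi_0>0$. Suppose Assumption 5 holds only for schedules with $H_1=0$, and with an arbitrary open interval $\mathcal Z$ in place of $(-\infty,\bar z)$. Then $\zeta(p)$ and $v(p)$ are identified on $F(\mathcal Z)$, and*
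$$\left|MTE^{OO}(p)-\frac{\zeta(p)-\mathbb E_p[S_0Y_0^*]}{\pi_0(p)}\right|\le\frac{v(p)}{\pi_0(p)}.$$

This interval need not be sharp. When $v(p)=0$, it reduces to a margin-specific effect of the kind identified by Mountjoy (2022) for choices among several treatments. Here foresight is measured rather than assumed, despite moral hazard.

## 6 Conclusion

Under rational expectations, what instruments can reveal about the always-observed is limited by what individuals know when they choose treatment. With quasi-linear utility, local outcome responses, atomless beliefs and enough variation in the subsidy, small outcome-contingent bonuses reach that limit even though they are not excluded instruments.

The results concern identification only. The main argument uses differences of every order, which will be noisy in finite samples and sensitive to departures from quasi-linearity. Proposition 6 uses only first differences and is the natural starting point for estimation.

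## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix the couplings that define an element of $\Theta^*$. Draw $I$ from its true distribution, and draw $(\tilde W_0,\tilde W_1)$ from the coupling at $X$. Then draw each $\tilde\tau_d$ from the true conditional distribution of $\tau_d$ given $(I,W_d)$, evaluated at $(I,\tilde W_d)$.

By Assumption 6, $W_d$ has distribution $\bar M_d$ given $I$, and so does $\tilde W_d$. Thus $(I,\tilde W_d,\tilde\tau_d)$ and $(I,W_d,\tau_d)$ have the same distribution. In particular, $\tilde W_d$ is almost surely the choice of type $\tilde\tau_d$ without bonuses.

In any experiment, the distribution of the record on $\{D=d\}$ depends only on the distribution of $(U,I,\tau_d)$, which is unchanged. Assumptions 1–6 and 8 involve one treatment state at a time, apart from the independence of the instruments, which the construction keeps. They are therefore preserved whenever they hold. ∎

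### A.2 Proof of Lemma 1

Write $\|f\|$ for the supremum norm.

**Step 1: separated bonuses add.** Fix a treatment state and a type, and drop the state subscript. Choose $\delta>0$ so that the supports of the functions assigned to this state are at least $2\delta$ apart. Take $\varepsilon$ with $\varepsilon\max_j\|f_j\|<\kappa(\delta)$. Let $h=\varepsilon\sum_{j\in J}f_j$ for a subset $J$ of the schedules assigned to this state.

By Assumption 3, every $y$ outside $N=(Y^*-\delta,Y^*+\delta)$ is strictly worse than $Y^*$, both under $h$ and under each $\varepsilon f_j$. Only the values of the schedule on $N$ therefore matter. Since $N$ meets at most one support,
$$G(h)=\sum_{j\in J}G(\varepsilon f_j). \tag{A.1}$$
If $g$ is assigned to this state, we also have
$$g(W(h))=g(W(0)). \tag{A.2}$$
This is trivial for $g\equiv1$. Otherwise, if $N$ meets the support of $g$, then $h$ vanishes on $N$ and the choice is unchanged. If it does not, both sides are zero.

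Next, every rational schedule $f$ satisfies
$$0\le G(\varepsilon f)\le\varepsilon\|f\|,\qquad \lim_{\varepsilon\downarrow0}G(\varepsilon f)/\varepsilon=Sf(Y^*). \tag{A.3}$$
The inequalities are immediate. If $R<0$, then $G(\varepsilon f)=0$ for small $\varepsilon$. If $R\ge0$, then for any $\delta'>0$ and small $\varepsilon$, the ratio lies between $f(Y^*)$ and $\sup_{|y-Y^*|<\delta'}f(y)$. Continuity of $f$ gives the limit.

**Step 2: what the subsidy identifies.** Let $\varphi$ be smooth with compact support in $(-\infty,\bar z)$. We have
$$\varphi(T)=-\int\varphi'(z)\mathbb 1\{T\le z\}\,dz=\int\varphi'(z)\mathbb 1\{T>z\}\,dz.$$
By Assumption 1 and Fubini's theorem, for each pair $h=(h_0,h_1)$ in Assumption 5,
$$\mathbb E[g(W_d(h_d))\varphi(T(h))]=(-1)^d\int\varphi'(z)\,\mathbb E[g(W)\mathbb 1\{D=d\}\mid Z=z,H=h]\,dz. \tag{A.4}$$
The right side is identified.

**Step 3: mixed differences.** For $J\subseteq\{1,\dots,k\}$, let $h^J$ pay $\varepsilon f_j$ in state $d_j$ for each $j\in J$. For small rational $\varepsilon$, these pairs belong to the support of $H$. Define
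$$a_j=(-1)^{d_j}\int G_{d_j}(\varepsilon f_j)\,dQ_{d_j}.$$
By (A.1), $T(h^J)=C+\sum_{j\in J}a_j$. By (A.2) and (A.4), the data identify
$$\sum_J(-1)^{k-|J|}\,\mathbb E\Big[g(W_d)\,\varphi\Big(C+\sum_{j\in J}a_j\Big)\Big]=\mathbb E\Big[g(W_d)\prod_ja_j\int_{[0,1]^k}\varphi^{(k)}\Big(C+\sum_js_ja_j\Big)ds\Big].$$
The equality is the fundamental theorem of calculus applied $k$ times.

By (A.3), $|a_j|\le\varepsilon\|f_j\|$ and $a_j/\varepsilon\to(-1)^{d_j}M_{d_j}(f_j)$. Divide by $\varepsilon^k$ and apply dominated convergence. This identifies $\int\varphi^{(k)}d\nu$, where $\nu$ is the finite signed measure
$$\nu(A)=\mathbb E\Big[\mathbb 1\{C\in A\}\,g(W_d)\prod_jM_{d_j}(f_j)\Big].$$

**Step 4: integration.** Take two observationally equivalent structures, and use $\varepsilon$ small enough for both. The difference of their measures $\nu$ has zero $k$-th distributional derivative on $(-\infty,\bar z)$. It therefore has a polynomial density there. A nonzero polynomial is not integrable on a half-line, so the difference is zero. This identifies (3.1). ∎

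### A.3 Proof of Proposition 2

Fix $k$, states $d,d_1,\dots,d_k$, and a function $\psi\ge0$ as in Lemma 1. Define a finite measure on $\mathbb R^{k+1}$ by
$$\Lambda(A_0\times\dots\times A_k)=\mathbb E\Big[\psi(C)\,\mathbb 1\{W_d\in A_0\}\prod_{j=1}^kM_{d_j}(A_j)\Big].$$
Each diagonal $\{y_i=y_j\}$ with $i\ne j$ involves at least one coordinate that is integrated against an atomless measure. By Fubini's theorem, it has $\Lambda$-measure zero. Thus $\Lambda$ is concentrated on the open set $O$ of points with distinct coordinates.

Consider boxes whose sides are bounded open intervals with rational endpoints and pairwise disjoint closures. The indicator of each side is an increasing limit of rational schedules supported inside it. By Lemma 1 and monotone convergence, $\Lambda$ is identified on every such box.

Together with the empty set, these boxes are closed under intersection. They also form a countable base for the topology of $O$. They therefore determine $\Lambda$ on $O$, and hence on $\mathbb R^{k+1}$.

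The same argument with $g\equiv1$ identifies the measure with the factor $\mathbb 1\{W_d\in A_0\}$ removed. Subtraction then covers $A_0=\{\varnothing\}$.

We have now identified $\mathbb E[\psi(C)\mathbb 1\{W_d\in A_0\}\prod_jM_{d_j}(A_j)]$ for all Borel sets, with repetitions allowed. The variables $M_{d_j}(A_j)$ lie in $[0,1]$. By the Stone–Weierstrass theorem, these moments determine their joint distribution with $(C,W_d)$ on $\{C<\bar z\}$. Such finite-dimensional distributions determine the distribution of $(C,M_0,M_1,W_d)$ on that event.

Finally, $F$ is identified on $(-\infty,\bar z)$, and $\{C<\bar z\}=\{V<\bar p\}$ almost surely. ∎

### A.4 Proofs of Propositions 3 and 4

**Proposition 3.** Take an observationally equivalent structure satisfying Assumptions 1–5. By Proposition 2, it has the true distribution of $(X,W_d)$ on $\{V<\bar p\}$. In the true structure, $W_d$ has distribution $\bar M_d$ given $X$. The same therefore holds in the alternative structure on that event. Its conditional distribution of $(W_0,W_1)$ given $X$ is thus a coupling of $\bar M_0$ and $\bar M_1$, which proves one inclusion.

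Proposition 1 proves the reverse inclusion, using structures that satisfy Assumption 6. Under an additional restriction, use the proposed coupling on $\{V<\bar p\}$ and the true conditional distribution of $(W_0,W_1)$ given $X$ elsewhere. The restriction then holds at almost every $p$. ∎

**Proposition 4.** A coupling of $\bar M_0$ and $\bar M_1$ gives the always-observed a mass $t\in\mathcal T$. Their outcome measures $\nu_d\le M_d$ each have mass $t$.

Conversely, any such $(t,\nu_0,\nu_1)$ arises from a coupling. Place $\nu_0\otimes\nu_1/t$ on $\mathbb R^2$, or nothing if $t=0$. Place $M_0-\nu_0$ on $\mathbb R\times\{\varnothing\}$, $M_1-\nu_1$ on $\{\varnothing\}\times\mathbb R$, and mass $1-B_0-B_1+t$ on $(\varnothing,\varnothing)$.

Given $t$, the total $\int y\,d\nu_d$ lies between $\ell(M_d,t)$ and $u(M_d,t)$. The endpoints are attained by the two tails of $M_d$, which depend measurably on $(M_d,t)$.

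*Part (i).* Monotone selection holds exactly when $t=B_0$, in which case $\nu_0=M_0$. Proposition 3 then gives (3.2) and shows that both endpoints are attained. The same observation proves Remark 2.

Since $M_1$ has no atoms, $M_1^{-1}$ is strictly increasing on $(0,B_1)$. Hence $u(M_1,B_0)>\ell(M_1,B_0)$ exactly when $0<B_0<B_1$.

*Part (ii).* We use the dual representation of Rockafellar and Uryasev (2000):
$$\ell(\mu,t)=\sup_c\Big\{ct-\int(c-y)_+\,d\mu(y)\Big\}. \tag{A.5}$$
For atomless $\mu$, the objective is concave with derivative $t-\mu((-\infty,c])$. A point $c$ therefore attains the supremum exactly when $\mu((-\infty,c])=t$.

The right side of (A.5) is convex in $(\mu,t)$, so Jensen's inequality gives $\mathbb E_p[\ell(M_1,B_0)]\ge\ell(\mathbb E_p[M_1],\pi_0(p))$. Moreover,
$$\ell(\mathbb E_p[M_1],\pi_0(p))=\mathbb E_p\Big[c(p)B_0-\int(c(p)-y)_+\,dM_1(y)\Big].$$
Equality in Jensen's inequality thus holds exactly when $c(p)$ attains the supremum for almost every individual. Replacing $y$ by $-y$ gives the statement for the upper bound.

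*Part (iii).* Let $\Gamma(\theta)$ be the first function displayed in (iii). It is continuous and decreases at a rate of at least $\mathbb E_p[(B_0+B_1-1)_+]>0$. It therefore has a unique root $\theta^*$, which is measurable in $p$.

Every coupling satisfies
$$\mathbb E_p[S_0S_1(Y_1^*-Y_0^*-\theta^*)]\ge\Gamma(\theta^*)=0,\qquad \mathbb E_p[S_0S_1]>0.$$
Equality is attained by taking the smallest minimizing $t$, the lower tail of $M_1$ and the upper tail of $M_0$. This minimizer is measurable because the objective is continuous in $t$. The upper bound is symmetric.

*Uniform sharpness.* In (i) and (iii), mix the two extreme couplings with a weight that depends on $V$. At each $p$, the resulting $MTE^{OO}(p)$ is a ratio of affine functions of the weight, with a positive denominator. Every intermediate value is therefore attained by a weight that is measurable in $p$. By Proposition 1, no experiment rules out the resulting structure. ∎

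### A.5 Proof of Proposition 5 and Remark 4

**Part (i).** Under Assumption 8(a),
$$G_d(h)=(R_d+h(Y_d^*))_+-(R_d)_+.$$
Hence (A.1)–(A.3) hold when the $f_j$ are indicators of brackets that are distinct within each state, and $g$ vanishes at $\varnothing$ and on the brackets used in its own state. Steps 2–4 of Appendix A.2 then identify (3.1) for these collections, with $\bar z=\infty$.

*An auxiliary covariate.* Let $m=K/L\ge1$ and $\eta=m^{-1/2}$. By Assumption 8(b), $mM_d(A_j)\le1$. In any structure, adjoin variables $N=(N_{dj})$ that, given $(I,\tau_0,\tau_1)$, are independent Bernoulli variables with means $mM_d(A_j)$. Order the brackets from left to right. For $c\in[0,1]$, define
$$\Psi(c)=cB_0-\int(c-y)_+\,dM_1(y),\qquad \hat\Psi(c)=\frac1m\sum_{j=1}^K\Big[cN_{0j}-\Big(c-\frac jK\Big)_+N_{1j}\Big].$$
Let $\hat c(N)$ maximize $\hat\Psi(c)-\eta c^2/2$ on $[0,1]$.

*Stability.* The following argument is standard for regularized optimization (Bousquet and Elisseeff, 2002). Changing one coordinate of $N$ changes the objective by a $(1/m)$-Lipschitz function. The objective is $\eta$-strongly concave. Adding the optimality inequalities for the two maximizers $\hat c$ and $\hat c'$ gives $\eta|\hat c-\hat c'|^2\le|\hat c-\hat c'|/m$. Hence
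$$|\hat c-\hat c'|\le\eta. \tag{A.6}$$

*Accuracy.* Since $B_0\le B_1$, equation (A.5) gives $\max_{[0,1]}\Psi=\ell(M_1,B_0)$. The definition of $\hat c$ implies
$$\ell(M_1,B_0)-\Psi(\hat c)\le\frac\eta2+\int_0^1|\hat\Psi'(c)-\Psi'(c)|\,dc.$$
Given $I$, the variance of $\hat\Psi'(c)$ is at most $(B_0+B_1)/m\le2\eta^2$. Its bias is at most the $M_1$-mass of one bracket, which is at most $1/m\le\eta$. The conditional mean of the right side is therefore at most $(\tfrac12+\sqrt2+1)\eta\le3\eta$.

Define
$$\mathcal J=\mathbb E_p\big[S_0\hat c(N)-S_1(\hat c(N)-Y_1^*)_+\big].$$
By Assumption 6 and the construction of $N$, we have $\mathcal J=\mathbb E_p[\Psi(\hat c)]$. Thus, in the true structure,
$$\mathcal J\ge\mathbb E_p[\ell(M_1,B_0)]-3\eta. \tag{A.7}$$

*An identified approximation.* Define $\mathcal J^\circ$ like $\mathcal J$, with one change. In the term multiplying $S_d$, set $N_{dj}=0$ for the bracket $A_j$ that contains $Y_d^*$. By (A.6), $|\mathcal J-\mathcal J^\circ|\le2\eta$ in every structure.

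On the event $\{W_d\in A_j\}$, integrate the modified term over $N$. The result is a polynomial in the bracket probabilities, with coefficients that are bounded functions of $W_d$. Each probability has degree at most one, and $M_d(A_j)$ does not appear. Hence $\mathcal J^\circ$ is identified by the moments (3.1).

*Conclusion.* Under monotone selection, $S_0Y_1^*\ge S_0c-S_1(c-Y_1^*)_+$ for every $c$. Mark an observationally equivalent structure with tildes. Then
$$\tilde{\mathbb E}_p[S_0Y_1^*]\ge\tilde{\mathcal J}\ge\mathcal J^\circ-2\eta\ge\mathcal J-4\eta\ge\mathbb E_p[\ell(M_1,B_0)]-7\eta,$$
where the last step is (A.7). Both $\pi_0(p)$ and $\mathbb E_p[S_0Y_0^*]$ are identified, which gives the lower bound. Applying the argument to $1-Y_1^*$ gives the upper bound.

**Part (ii).** Let $n=\lceil K/L\rceil$, so that $n\le2K/L$. Let $Y_0^*$ be uniform on the union of the $n$ longest brackets, relabeled $A_1,\dots,A_n$. This union has length at least $1/L$, so the density is at most $L$. Set $w_j=\mathbb P[Y_0^*\in A_j]$. Let $R_1=1$, and let $Y_1^*$ have the uniform distribution $\mu$ on $[0,\frac14]\cup[\frac34,1]$, whose density is $2\le L$. Expectations are rational in both structures below.

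In the *informed* structure, $I$ consists of independent standard Gumbel variables $(e_{j0},e_{j1})_{j\le n}$. The variables $I$, $Y_0^*$ and $Y_1^*$ are independent. Set
$$C=\sum_jw_j\max\{e_{j0},e_{j1}\},\qquad R_0=e_{j1}-e_{j0}\ \text{ when }Y_0^*\in A_j.$$

In the *uninformed* structure, $I$ consists of independent standard Gumbel variables $(e_j)_{j\le n}$, and $C=\sum_jw_j(e_j+\log2)$. The variable $R_0$ is standard logistic, and $I$, $Y_0^*$ and $R_0$ are independent. Given these variables, $Y_1^*$ is uniform on $[0,\frac14]$ if $R_0\ge0$ and on $[\frac34,1]$ otherwise.

Let $h_0$ pay $x_j$ on $A_j$. A logistic variable satisfies $\mathbb E[(R_0+x)_+]=\log(1+e^x)$. The two thresholds $T(h)$ are therefore
$$\sum_jw_j\max\{e_{j0},e_{j1}+x_j\}-\mu(h_1)\qquad\text{and}\qquad\sum_jw_j\big(e_j+\log(1+e^{x_j})\big)-\mu(h_1).$$
We use two standard facts about the logit model. First, $\max\{e_{j0},e_{j1}+x_j\}$ is distributed as $e_j+\log(1+e^{x_j})$. Second, this maximum is independent of the event $\{e_{j1}+x_j\ge e_{j0}\}$, which has probability $e^{x_j}/(1+e^{x_j})$.

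It follows that $(T(h),W_d(h_d))$ has the same distribution in both structures, for each $d$ and each pair of bracket schedules. The structures are observationally equivalent. In both, $\pi_0\equiv\frac12$ and $\mathbb E_p[S_0Y_0^*]=\mathbb E[Y_0^*]/2$.

In the uninformed structure, $\mathbb E_p[S_0Y_1^*]=\ell(\mu,\frac12)$. In the informed structure, $M_1=\mu$ and $B_0=\frac12+\frac12\Sigma$. Here $\Sigma=\sum_jw_j\sigma_j$, where the $\sigma_j$ are independent fair signs that are independent of $C$. The gap in the support of $\mu$ gives
$$\ell(\mu,t)\ge\ell(\mu,\tfrac12)+\tfrac12(t-\tfrac12)+\tfrac14|t-\tfrac12|.$$
Hence $\underline\Delta(p)$ in the informed structure exceeds $MTE^{OO}(p)$ in the uninformed structure by at least $\mathbb E|\Sigma|/4$.

Since $\mathbb E[\Sigma^4]\le3(\mathbb E[\Sigma^2])^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge(\mathbb E[\Sigma^2]/3)^{1/2}$. Also, $\mathbb E[\Sigma^2]=\sum_jw_j^2\ge1/n$. The gap is therefore at least
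$$\frac1{4\sqrt{3n}}\ge\frac1{4\sqrt6}\sqrt{\frac LK}\ge\frac1{10}\sqrt{\frac LK}.$$

**Remark 4.** In the same construction, take $n=1$ and replace $Y_0^*$ by a constant $y_0$. Every schedule $h_0$ now acts only through $x_1=h_0(y_0)$, so the two structures are equivalent under all schedules. In the informed structure, $B_0\in\{0,1\}$ and $B_1=1$, so the information bounds are the single point $\frac12-y_0$. In the uninformed structure, $MTE^{OO}=\frac18-y_0$. Of Assumptions 1–7, only Assumption 4 fails. ∎

### A.6 Proof of Proposition 6

Let $f$ be a rational schedule, and let $h=(\varepsilon f,0)$. Then $T(h)=C+a$, where $0\le a\le\varepsilon\|f\|$ and $a/\varepsilon\to M_0(f)$ by (A.3). For continuous $\psi$ with compact support in $\mathcal Z$,
$$\frac1\varepsilon\int\psi(z)\big(\mathbb 1\{C\le z\}-\mathbb 1\{T(h)\le z\}\big)\,dz=\frac1\varepsilon\int_C^{C+a}\psi(z)\,dz\ \longrightarrow\ \psi(C)M_0(f),$$
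and the convergence is bounded.

The bonus does not affect treated outcomes. Comparing $\mathbb E[g(W)D\mid Z=z,H]$ at $H=0$ and $H=h$ therefore identifies $\mathbb E[\psi(C)g(W_1)M_0(f)]$ for every bounded $g$. Take $g(W_1)=S_1Y_1^*$ and let $f$ increase to one. This identifies $\zeta$.

By (A.2), the same comparison for the untreated identifies $\mathbb E[\psi(C)g(W_0)M_0(f)]$ whenever $g$ and $f$ are separated. The argument of Appendix A.3 with $k=1$ then identifies $\mathbb E_p[S_0B_0]$. Under Assumption 6, this equals $\mathbb E_p[B_0^2]$. The data at $H=0$ identify $\pi_0(p)$ and $\mathbb E_p[S_0Y_0^*]$, so $v(p)=\pi_0(p)-\mathbb E_p[B_0^2]$ is identified.

Finally, Assumption 6 gives
$$\mathbb E_p[S_0S_1Y_1^*]-\zeta(p)=\mathbb E_p\big[\operatorname{Cov}(S_0,S_1Y_1^*\mid I)\big].$$
The conditional covariance is $B_0(1-B_0)$ times the difference of two conditional means that lie in $[0,1]$. The right side is thus at most $v(p)$ in absolute value. Under Assumption 7,
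$$\pi_0(p)\,MTE^{OO}(p)=\mathbb E_p[S_0S_1Y_1^*]-\mathbb E_p[S_0Y_0^*],$$
and the inequality follows. ∎
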